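\documentclass[onecolumn,amsmath,amssymb]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand\PP{{\mathbb P}}
\newcommand\EE{{\mathbb E}}
\newcommand\cH{{\mathcal H}}
\newcommand\cM{{\mathcal M}}
\newcommand\cA{{\mathcal A}}
\newcommand\cB{{\mathcal B}}
\newcommand\cN{{\mathcal N}}
\newcommand\im{\operatorname{Im}}
\newcommand\Pf{\operatorname{Pf}}

\begin{document}

\title{Optimal arrival timetables for the queueing process with excluded-volume effect}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much the queueing process with excluded-volume effect can gain when its Poisson arrivals are replaced by a timetable chosen independently of the dynamics.
Hopping is totally asymmetric with rate 1 and the service rate is $\beta\ge1/2$, so that the critical arrival rate is $1/4$.
We prove that the least expected time needed to serve $N$ customers is $4N-(16K^2+o(1))N/\log^2N$, and that evenly spaced arrivals attain this value.
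At the critical rate, evenly spaced arrivals give a stationary length with tail $\exp[-(\kappa+o(1))\sqrt\ell\,]$, and no timetable of that rate improves the constant $\kappa$.
Slightly above the critical rate they give a metastable queue: a busy period lasts forever with probability $\exp[-(K+o(1))/\sqrt{\alpha-1/4}\,]$, where $\alpha$ is the arrival rate.
The constants are expressed explicitly through the current large deviations of the open TASEP.
For $\beta>1/2$ they are $\kappa\approx5.42$ and $K\approx2.29$.
\end{abstract}

\maketitle

\section{Introduction}

Arita \cite{A} introduced a queue in which customers occupy lattice sites and walk to the server as in the totally asymmetric simple exclusion process (TASEP).
A newcomer is placed directly behind the last customer.
For Poisson arrivals he found the stationary state and the critical line.
When the service rate $\beta$ is at least half the hopping rate $p$, the critical arrival rate is $p/4$, however fast the server is.
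For $\beta>p/2$ a stationary state exists even at this rate, but its mean length is infinite.

The model is now called the exclusive queueing process (EQP).
Its discrete-time versions and its dynamics were studied in \cite{AY,AS1,AS2}, with Bernoulli arrivals.
In particular, the simulations of \cite{AS2} indicate that for one update rule the mean length can stay finite on the critical line.
For an ordinary queue with deterministic service, Araman and Glynn \cite{AG} showed that scheduled traffic can be stable at critical load.
We know of no earlier work that optimizes the arrivals of the EQP.

Here we ask how far the results of \cite{A} for $\beta\ge p/2$ can be improved by choosing the arrival times in advance.
In the M/M/1 queue it is fastest to let everybody in at once.
In the EQP this is wasteful, because a customer who joins a short queue has less far to walk.
We show that a timetable can exceed the critical rate over $N$ customers by an amount of order $1/\log^2N$, and we find the best constant.
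We also find, to leading order in the exponent, the lightest possible tail of the length on the critical line.
In both problems the lower bound holds for every timetable and is attained by even spacing.

The proofs represent the EQP as last passage percolation with an absorbing barrier.
The corresponding problem on a tree is the killed branching random walk.
Its survival probability has the form $\exp(-{\rm const}/\sqrt\epsilon)$ \cite{DS,GHS}, and B\'erard and Gou\'er\'e \cite{BG} used this to prove the $1/\log^2N$ correction of Brunet and Derrida \cite{BD}.
Our results have the same form, and our passage from survival probabilities to $1/\log^2 N$ follows the same idea.
On the lattice, however, different paths merge, and the constants are not given by a random walk.
They come from the large deviations of the open TASEP.

Section II recalls what is needed about the EQP and the open TASEP.
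Section III defines the model with a timetable and states the three theorems.
Section IV estimates the probability that a busy period reaches a given length.
Sections V and VI apply the estimates to evenly spaced and to arbitrary arrivals, and Section VII concludes.
The appendices verify the known formula for the open TASEP in the form that we use.

\section{Review of the EQP and the open TASEP}

We set $p=1$, which fixes the unit of time, and we fix $\beta\ge1/2$.
The letters $c$ and $C$ denote positive constants that may change from line to line.

\subsection{EQP with Poisson arrivals}

The sites are $1,2,\dots$, and each holds at most one customer.
A customer at site $j\ge2$ hops to $j-1$ with rate 1 if that site is vacant.
A customer at site 1 leaves with rate $\beta$.
The length $L$ is the highest occupied site, or 0 for the empty queue, and a new customer is placed at $L+1$.

Let the arrivals be Poisson with rate $\alpha$.
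According to \cite{A}, the critical rate is $\alpha=1/4$, and the stationary mean length diverges as $\alpha\uparrow1/4$.
At $\alpha=1/4$ the stationary probability of length $\ell$ is of order $\ell^{-3/2}$ if $\beta>1/2$.
If $\beta=1/2$, the stationary weights at this rate cannot be normalized.

\subsection{Current of the open TASEP}

Consider the TASEP on the sites $1,\dots,W-1$, with exit rate $\beta$ and entrance rate 1.
We regard site $W$ as the reservoir.
Let $h_j$ be the label of the last particle that has left site $j$.
Then $h$ belongs to
\[
 \cH=\{h\in\mathbb Z^W:\ h_{j+1}-h_j\in\{0,1\}\}.
\]
Whenever $h+e_j\in\cH$, the jump $h\to h+e_j$ occurs with rate $p_j$, where $p_1=\beta$ and $p_j=1$ otherwise.
Denote the generator by $\cM^+$.
It acts on the finite-dimensional space $V_\mu$ of functions satisfying $\varphi(h+{\bf 1})=e^\mu\varphi(h)$.
Its Perron eigenvalue on this space is
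\[
 E_W(\mu)=\lim_{t\to\infty}t^{-1}\log\EE e^{\mu h_1(t)},
\]
a convex real-analytic function of $\mu$.
We need the limit of
\begin{equation}\label{gW}
 g_W(x)=W^{3/2}E_W(-x/\sqrt W)+xW/4 .
\end{equation}
To write it down, put
\begin{align*}
 &f(w)=we^{-w},&&\zeta=\sqrt{\psi/\sin\psi}\;e^{i\psi/2},&&|\psi|<\pi,&&d=2&&(\beta>1/2),\\
 &f(w)=e^{-w},&&\zeta=i\psi,&&\psi\in\mathbb R,&&d=1&&(\beta=1/2).
\end{align*}
In both cases $B=1/f(\zeta^2)$ is real and positive.

\begin{proposition}\label{P1}
As $W\to\infty$, $g_W$ converges locally uniformly on $\mathbb R$ to a convex function $g$.
For $x>0$ it is given, with parameter $\psi$, by
\begin{equation}\label{g}
\begin{split}
 x&=-\frac1{2\pi}\int_{\mathbb R}\log\big(1-Bf(y^2)\big)\,dy+2d\,{\bf 1}_{\psi>0}\im\zeta,\\
 g(x)&=\frac1{8\pi}\int_{\mathbb R}y^2\log\big(1-Bf(y^2)\big)\,dy-\frac d6\,{\bf 1}_{\psi>0}\im\zeta^3 .
\end{split}
\end{equation}
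For $x\le0$ it is given by the integral terms alone, with parameter $B\le0$.
\end{proposition}

We do not claim this formula as new.
Its finite-size version was conjectured by Lazarescu and Mallick \cite{LM} and derived by the Bethe ansatz in \cite{LP}.
For the limit and its analytic continuations see \cite{GP}; for $\beta=1/2$ one obtains the function of Derrida and Lebowitz \cite{DL}.
Recent work on the open TASEP at this scale includes \cite{OK}.
Since we need convergence on the whole real line, we give a complete proof in the appendices.

Expanding \eqref{g} at $B=0$ gives $x=\sum_{k\ge1}a_kB^k$ and $g=-\sum_{k\ge1}u_ka_kB^k$ with $a_k>0$.
Here $u_k=(2k+1)/(8k)$ for $\beta>1/2$, and $u_k=1/(8k)$ for $\beta=1/2$.
Thus $g(0)=0$, $g''(0)>0$ and $g'(0)=-u_*$, where $u_*=3/8$ or $1/8$, respectively.
By convexity,
\[
 H(x)=-g(x)/x,\qquad H(0)=u_*,
\]
is continuous and strictly decreasing on $\mathbb R$.
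The last terms of \eqref{g} show that $H(x)\to-\infty$ as $x\to\infty$.
We define our two constants by
\begin{equation}\label{const}
 H(\kappa)=0,\qquad K=\int_0^\kappa\sqrt{H(x)}\,dx .
\end{equation}
Numerically, $(\kappa,K)\approx(5.42,\,2.29)$ for $\beta>1/2$ and $(1.43,\,0.345)$ for $\beta=1/2$.
The proofs do not use these values.

\section{Model}

\subsection{Timetables and results}

A \emph{timetable} is a sequence of arrival times $0\le A_1\le A_2\le\cdots$.
It may be random, but it must be independent of the hopping and service clocks.
Simultaneous arrivals join in the order of their labels.
The queue starts empty.
Let $L_i$ be the length just after customer $i$ has joined, and let $T_i$ be the time at which this customer leaves.
A \emph{busy period} begins with each customer for whom $L_i=1$.
The \emph{regular} timetable of rate $\alpha$ is $A_i=(i-1)/\alpha$.

\begin{theorem}\label{T1}
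Let $\beta\ge1/2$. As $N\to\infty$,
\[
 \inf_{\rm timetables}\EE T_N=4N-(16K^2+o(1))\frac{N}{\log^2N}.
\]
The right-hand side is attained by regular timetables with $\alpha=1/4+(K^2+o(1))/\log^2N$.
\end{theorem}

For comparison, if everybody arrives at time 0, then $T_N$ is a half-space last passage time and $T_N-4N$ is of order $N^{1/3}$ \cite{BBCS}.
The independence of the timetable is essential.
If each customer could be sent in at the moment the previous one leaves, we would have $\EE T_N=N/\beta$.

\begin{theorem}\label{T2}
Let $\beta\ge1/2$.
\begin{enumerate}
\item[(a)] For the regular timetable of rate $1/4$, $L_i$ converges in law to a finite variable $L_\infty$, and
\[
 \PP(L_\infty\ge\ell)=\exp[-(\kappa+o(1))\sqrt\ell\,]\qquad(\ell\to\infty).
\]
For regular timetables of rate $\alpha\le1/4$, the stationary length is stochastically at most $L_\infty$.
\item[(b)] For every timetable with $\limsup A_i/i\le4$ almost surely,
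\[
 \liminf_{N\to\infty}\frac1N\sum_{i\le N}\PP(L_i\ge\ell)\ge\exp[-(\kappa+o(1))\sqrt\ell\,],
\]
where the $o(1)$ does not depend on the timetable.
\end{enumerate}
\end{theorem}

Under regular arrivals, therefore, every moment of the length stays bounded up to and including the critical rate.
Beyond this rate the queue escapes, but only after many busy periods.

\begin{theorem}\label{T3}
Let $\beta\ge1/2$, and let $P_\infty(\alpha)$ be the probability that the first busy period of the regular timetable never ends.
As $\alpha\downarrow1/4$,
\[
 P_\infty(\alpha)=\exp\left[-\frac{K+o(1)}{\sqrt{\alpha-1/4}}\right].
\]
The total number of busy periods is geometric with mean $1/P_\infty(\alpha)$.
\end{theorem}

\subsection{Alive paths}

For $j\le L_i$, let $D(i,j)$ be the time at which customer $i$ leaves site $j$.
We can construct the process from independent exponential weights $\omega(i,j)$ of rate $p_j$ by
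\begin{equation}\label{rec}
 D(i,j)=\omega(i,j)+\max\{D(i,j+1),\,D(i-1,j-1)\},
\end{equation}
with $D(i,L_i+1)=A_i$ and $D(i-1,0)=-\infty$.
For $j\ge2$, we have $j\le L_i$ if and only if $j-1\le L_{i-1}$ and $D(i-1,j-1)>A_i$.

We attach a weight to every pair $(i,j)$ with $i\in\mathbb Z$ and $j\ge1$, and call the pair a \emph{cell}.
Its \emph{level} is $n=2i-j$.
A \emph{path} is a sequence of cells in which every step goes either \emph{down}, from $(i,j)$ to $(i,j-1)$, or \emph{up}, from $(i,j)$ to $(i+1,j+1)$.
Each step raises the level by one.

Consider a path that starts at a cell $(i_0,1)$.
Its \emph{clock} at a given cell is $A_{i_0}$ plus the weights collected up to and including that cell.
We call the path \emph{alive} if its clock exceeds $A_{i+1}$ whenever it steps up from a cell of customer $i$.

\begin{lemma}\label{L1}
If an alive path ends at $(i,j)$, then $j\le L_i$ and its clock is at most $D(i,j)$.
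Conversely, each cell with $j\le L_i$ is reached by an alive path that starts with the first customer of the busy period containing $i$.
\end{lemma}

\noindent\emph{Proof.}
The first assertion follows from \eqref{rec} by induction along the path.
For the second, trace the maximum in \eqref{rec} backward.
If $L_i\ge2$, then $D(i-1,j-1)>A_i$ for all $2\le j\le L_i$.
Hence the trace can stop only at a customer with $L_i=1$, and all its up steps satisfy the required inequality. \hfill$\square$

\medskip
In Section IV the timetable is regular, with spacing
\[
 \sigma=1/\alpha=4-16\epsilon,
\]
so that $\alpha=1/4+\epsilon+O(\epsilon^2)$.
For a path starting at $(1,1)$, let $Y_n$ be the sum of $\omega-\sigma/2$ over its cells of levels $1,\dots,n$.
Its clock is $Y_n+\sigma n/2$.
Thus the path is alive exactly when
\begin{equation}\label{alive}
 Y_n>\sigma j/2\quad\text{whenever it steps up from level $n$ and site $j$.}
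\end{equation}
On an alive path the clock always exceeds the arrival time of the current customer, which gives $Y_n>-\sigma/2$.

\section{Busy period}

Let $\xi(u)=H^{-1}(u)$ for $u<u_*$, and $\xi(u)=0$ for $u\ge u_*$.
This function is continuous and nonincreasing.
For $u\ge0$ define
\[
 \Phi(u)=\int_0^1\xi(uv)\frac{dv}{2\sqrt v}.
\]
Computing the area under the graph of $\sqrt H$ in two ways, we obtain
\begin{equation}\label{Phi}
 \Phi(0)=\kappa,\qquad \sqrt u\,\Phi(u)=K\quad(u\ge u_*).
\end{equation}
We shall show that a busy period reaches length $\ell\approx u/\epsilon$ with probability $\exp[-(\Phi(u)+o(1))\sqrt\ell\,]$.

The heuristic reason is as follows.
A queue of length $W$ is served at a rate close to $1/4+u_*/W$, so it tends to shrink as long as $\epsilon W<u_*$.
One more customer then costs a factor $e^{-\theta}$ in probability, where $\alpha\theta+E_W(-\theta)=0$.
This gives $\theta\approx\xi(\epsilon W)/\sqrt W$, and each customer adds two sites.

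\subsection{Passage times in a strip}

The \emph{strip} of width $W$ consists of the cells with $j\le W$.
The \emph{gain} of a path is the sum of $\omega-\sigma/2$ over its cells other than the first.
Let $G_W(v,v')$ be the largest gain of a path in the strip from cell $v$ to cell $v'$.
Let $\bar G_W(n,n')$ be the largest gain of a path in the strip from level $n$ to level $n'$.
Both depend only on the weights of the levels after the starting one, up to the final one.

For $s\ne0$ we write $[X]_s=s^{-1}\log\EE e^{sX}$.
For either sign of $s$, this quantity is increasing in $X$ and additive over independent summands.

\begin{lemma}\label{L2}
Fix $x\neq0$ and put $s=x/(4\sqrt W)$.
There are numbers $\nu_W=8(\epsilon W-H(x)+o(1))/W$ such that, as $W\to\infty$,
\begin{align}
 [\bar G_W(n,n+m)]_s&\le m\nu_W+o(W)&&\text{for all }m\ge0,\label{La}\\
 [G_W(v,v')]_s&=m\nu_W+o(W)&&\text{if the levels of $v,v'$ differ by }m\ge W^{3/2}.\label{Lb}
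\end{align}
The errors are uniform in $n,m,v,v'$ and $\epsilon$.
\end{lemma}

\noindent\emph{Proof.}
A change of $\epsilon$ adds $8\epsilon m$ to both sides, so we take $\epsilon=0$.

\emph{Growth rate.}
By \eqref{gW} and Proposition \ref{P1}, the equation $E_W(-\theta)=-s$ has a solution with
\[
 \theta\sqrt W=x+4(g(x)+o(1))/W .
\]
Put $\nu_W=\theta/(2s)-2$, which has the stated form.

Start the open TASEP from $h_j=\lfloor j/2\rfloor$, and let $t_i$ be the time at which $h_1$ reaches $i$.
Let $\varphi\in V_{-\theta}$ be the Perron eigenfunction.
Then $e^{st}\varphi(h(t))$ is a positive martingale.
Under the change of measure that it defines, the occupation variables still form a finite irreducible chain, so $t_i<\infty$ almost surely.
Consequently $\EE[e^{st_i}\varphi(h(t_i))]=\varphi(h(0))$.
For fixed $W$ this gives $[t_i]_s=\theta i/s+O(1)$.

By the usual last passage representation of the open TASEP (see \cite{Sch}), $t_i$ is the largest total weight of a path in the strip from level 1 to the cell $(i,1)$.
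The weights are positive, and any cell can be joined to site 1 in $W$ steps.
Hence, for fixed $W$,
\[
 [\bar G_W(n,n+m)]_s=m\nu_W+O(1).
\]
The law of the weights is invariant under even shifts of the level.
Sub- and superadditivity therefore give, for even $m$ and for $v,v'$ at the same site and $m$ levels apart,
\begin{equation}\label{subsup}
 [G_W(v,v')]_s\le m\nu_W\le[\bar G_W(n,n+m)]_s .
\end{equation}

\emph{Joining two cells.}
Fix a large integer $R$.
We claim that for large $W$,
\begin{equation}\label{join}
 [G_W(v,v')]_s\ge-9W/R\quad\text{if the levels of $v,v'$ differ by $RW$ or $RW+1$.}
\end{equation}
Put $\eta=2/R$.
By Rost's theorem \cite{Ro}, for weights of rate 1 the point-to-point passage time over $a$ levels with displacement $\pm\eta a$ has mean $(1+\sqrt{1-\eta^2}+o(1))a$.
Fix a multiple $a$ of $2R$ so large that the gain $X$ of such a stride has $\EE X\ge-\eta^2a$.
Since $s\to0$, we eventually have $[X]_s\ge-2\eta^2a$.

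Now go from $v$ to $v'$ as follows.
Use $O(a)$ fixed steps to move away from the walls.
Use strides that stay away from the walls to approach the site of $v'$, which takes at most $W/\eta=RW/2$ levels.
Then alternate strides up and down, and finish with $O(a)$ fixed steps.
A fixed step gains at least $-2$.
By additivity the total is at least $-2\eta^2(RW+1)-O(a)$, which proves \eqref{join}.

\emph{Comparison.}
Let $v$ lie $RW$ or $RW+1$ levels before level $n$, and let $v'$ lie $RW$ or $RW+1$ levels after level $n+m$.
Condition on the weights that determine $\bar G_W(n,n+m)$, and join $v$ and $v'$ to the ends of the optimal path.
The joining pieces use independent weights, so
\[
 [G_W(v,v')]_s\ge[\bar G_W(n,n+m)]_s-18W/R .
\]
Choose $v,v'$ at the same site.
The left half of \eqref{subsup} then gives \eqref{La} with error $18W/R+O(R)$, and with it the upper bound in \eqref{Lb}.
For arbitrary $v,v'$ at least $W^{3/2}$ levels apart, choose the middle piece to have even length.
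The right half of \eqref{subsup} then gives the lower bound in \eqref{Lb}, with the same error.
Finally let $R\to\infty$. \hfill$\square$

\subsection{Upper bound}

In the rest of this section $\ell\to\infty$, and $\epsilon$ depends on $\ell$ in such a way that $\epsilon\ell\to u\in[0,\infty)$.
We allow $\epsilon$ to be negative.
All alive paths start at $(1,1)$.

\begin{proposition}\label{P2}
The probability that some alive path reaches site $\ell$ is at most $\exp[-(\Phi(u)+o(1))\sqrt\ell\,]$.
If $u<u_*$, then uniformly in $m$,
\begin{equation}\label{dur}
 \PP(\text{some alive path stays in the strip of width $\ell$ up to level }m)\le\exp[-cm\ell^{-3/2}+o(\sqrt\ell)].
\end{equation}
\end{proposition}

\noindent\emph{Proof.}
Fix a large integer $r$ and a small $\eta>0$.
We use the indices $1\le k\le r$ for which $uk/r<u_*$.
For these put
\[
 W_k=\lfloor k(\ell-1)/r\rfloor,\qquad x_k=(1-\eta)\xi(uk/r),\qquad s_k=\frac{x_k}{4\sqrt{W_k}} .
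\]
The $s_k$ are positive and decreasing.

Take an alive path that reaches site $\ell$.
Let $n_k$ be the level from which it first steps up from site $W_k$, and put $n_0=W_0=Y_0=0$.
By \eqref{alive}, $Y_{n_k}>\sigma W_k/2$.
Up to level $n_k$ the path stays in the strip of width $W_k$.
Summation by parts therefore gives
\[
 \sum_ks_k\bar G_{W_k}(n_{k-1},n_k)\ge\sum_ks_k(Y_{n_k}-Y_{n_{k-1}})\ge\frac\sigma2\sum_ks_k(W_k-W_{k-1})=:\Sigma .
\]
For fixed $n_1<n_2<\cdots$, the terms on the left are independent.
Apply the exponential Markov inequality and \eqref{La}, and sum over the $n_k$.
The probability in question is at most
\[
 e^{-\Sigma}\prod_k\sum_{m\ge0}\exp[s_km\nu_{W_k}+o(\sqrt\ell)].
\]
Since $H(x_k)>uk/r$, we have $\nu_{W_k}\le-c/\ell$.
The product is thus $e^{o(\sqrt\ell)}$.
Moreover,
\[
 \frac{\Sigma}{\sqrt\ell}\to\frac{1-\eta}r\sum_k\frac{\xi(uk/r)}{2\sqrt{k/r}},
\]
and the limit tends to $\Phi(u)$ as $r\to\infty$ and $\eta\to0$.

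The event in \eqref{dur} implies $\bar G_\ell(0,m)>-\sigma/2$.
Its bound follows from \eqref{La} with any $x>0$ such that $H(x)>u$. \hfill$\square$

\subsection{Lower bound}

\begin{proposition}\label{P3}
Let $\gamma>0$.
For large $\ell$ there are a deterministic level $n_*=O(\ell^3)$ and an event $\cA$, determined by the levels $1,\dots,n_*$, such that
\[
 \PP(\cA)\ge\exp[-(\Phi(u)+\gamma)\sqrt\ell\,],
\]
and on $\cA$ some alive path reaches site $\ell$ at level $n_*$.
If $u>u_*$, there is also an event $\cB$, determined by the levels above $n_*$, such that $\PP(\cB)\ge1-e^{-c\sqrt\ell}$ and on $\cA\cap\cB$ there is an infinite alive path.
\end{proposition}

\noindent\emph{Proof.}
Fix a small $\rho>0$.

\emph{One block.}
Let $W$ be large and let $\epsilon W$ lie in a fixed bounded set.
Let $v$ be a cell of the strip, and let $j\le W$.
We claim that there is a cell $v'$ at site $j$, at most $W^3$ levels after $v$, with the following property.
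With probability at least
\begin{equation}\label{block}
 \exp\left[-\frac\rho2\big(\xi(\epsilon W)+\rho\big)\sqrt W\right],
\end{equation}
the optimal path from $v$ to $v'$ gains at least $2\rho W$, and each of its initial parts gains at least $-8\rho W$.

By passing to subsequences, we may assume that $\epsilon W\to w$.
Put
\[
 \Lambda(x)=2\big(g(x)+wx\big)=2x\big(w-H(x)\big).
\]
Choose $x\in(\xi(w),\xi(w)+\rho/2)$ at which this convex function is differentiable.
Then $0<\Lambda(x)\le x\Lambda'(x)$.
We can therefore choose $\tau>0$ such that
\[
 \frac\rho2<\tau\Lambda'(x)<\frac{3\rho}4,\qquad \tau\big(x\Lambda'(x)-\Lambda(x)\big)<\frac{x\rho}2 .
\]
Place $v'$ at $m\sim\tau W^2$ levels after $v$, and let $X=G_W(v,v')/(4W)$.
By \eqref{Lb}, for every real $x'$,
\[
 W^{-1/2}\log\EE e^{x'\sqrt WX}\to\tau\Lambda(x').
\]
Under the law tilted by $e^{x\sqrt WX}$, the Markov inequality applied at $x'$ near $x$ shows that $X\to\tau\Lambda'(x)$ in probability.
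Undoing the tilt, we get
\[
 \PP\big(G_W(v,v')\ge2\rho W\big)\ge\exp\big[-\big(\tau(x\Lambda'(x)-\Lambda(x))+o(1)\big)\sqrt W\big]\ge2e^{-x\rho\sqrt W/2}.
\]
If the whole path has positive gain and an initial part gains less than $-8\rho W$, then the remaining part gains more than $8\rho W$.
By \eqref{La} and a union bound over the level at which that part begins, this has probability at most
\[
 m\exp\big[(-2x\rho+\tau\Lambda(x)+o(1))\sqrt W\big]\le e^{-x\rho\sqrt W}.
\]
Subtracting the two estimates proves \eqref{block}.

\emph{Climbing to site $\ell$.}
Let $W_0=\lfloor\ell^{1/3}\rfloor$ and
\[
 W_{k+1}=\min\left\{\ell,\left\lfloor\frac{2+12\rho}{2+10\rho}W_k\right\rfloor\right\},
\]
stopping at the first $k$ with $W_k=\ell$.
Starting at $(1,1)$, place one block of each width $W_k$ after the other.
The last block ends at site $\ell$, and the others end at site 1.
They occupy $O(\ell^3)$ levels in all.
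Let $\cA$ be the event that $Y_1\ge(2+10\rho)W_0$ and that every block has the property above.

On $\cA$, induction shows that the concatenated path enters block $k$ with $Y\ge(2+10\rho)W_k$ and leaves it with $Y\ge(2+12\rho)W_k$.
Inside the block, $Y\ge(2+2\rho)W_k>\sigma W_k/2$.
So the path is alive by \eqref{alive}.
By independence,
\[
 -\log\PP(\cA)\le O(\ell^{1/3})+\sum_k\big(\xi(\epsilon W_k)+\rho\big)\frac{\rho W_k}{2\sqrt{W_k}} .
\]
The last two terms of the sum are $O(\rho\sqrt\ell)$.
In the others, $\rho W_k=(1+5\rho+o(1))(W_{k+1}-W_k)$.
After division by $\sqrt\ell$, the right-hand side is thus a Riemann sum that tends to $\Phi(u)$ as $\ell\to\infty$ and then $\rho\to0$.
We fix $\rho$ small enough for the given $\gamma$.

\emph{Continuing forever.}
Suppose $u>u_*$, and define $\Lambda$ with $w=u$.
Then $\Lambda(1)>0$, and we put $\tau=\rho/\Lambda(1)$.
After level $n_*$, use optimal paths in the strip of width $\ell$ that go from site $\ell$ to site $\ell$ in an even number $m\sim\tau\ell^2$ of levels.
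Their gains $X_1,X_2,\dots$ are independent.

Choose $x<0$ with $H(x)<u$, and put $s=x/(4\sqrt\ell)$.
By \eqref{Lb}, $[X_k]_s\ge2c_0\ell$ for some $c_0>0$.
Hence
\[
 \PP(X_1+\dots+X_k<c_0k\ell)\le e^{-|x|c_0k\sqrt\ell/4}.
\]
By \eqref{La} with $x=1$, the probability that some final part of the $k$th path gains more than $(8\rho+c_0(k-1))\ell$ is at most
\[
 m\exp\big[-(\rho+c_0(k-1)/4-o(1))\sqrt\ell\,\big].
\]
The sum of both bounds over $k\ge1$ is at most $e^{-c\sqrt\ell}$.
Let $\cB$ be the event that none of these exceptions occurs.
On $\cA\cap\cB$, the $k$th path ends with $Y\ge(2+12\rho+c_0k)\ell$, and along it $Y\ge(2+4\rho)\ell>\sigma\ell/2$.
The infinite path is therefore alive. \hfill$\square$

\section{Regular arrivals}

\subsection{Above the critical line}

We prove Theorem \ref{T3}.
By Lemma \ref{L1} and K\"onig's lemma, the first busy period is infinite exactly when there is an infinite alive path from $(1,1)$.
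Proposition \ref{P3} with $\ell=\lceil1/\epsilon\rceil$, together with \eqref{Phi}, gives
\[
 P_\infty\ge\exp[-(K+o(1))/\sqrt\epsilon\,].
\]
For the opposite bound take $\ell=\lceil u/\epsilon\rceil$ with $0<u<u_*$.
By \eqref{dur}, an infinite alive path almost surely reaches site $\ell$.
Proposition \ref{P2} then gives $P_\infty\le\exp[-(\sqrt u\,\Phi(u)+o(1))/\sqrt\epsilon\,]$.
Let $u\uparrow u_*$ and use \eqref{Phi}.
The process starts afresh with each busy period, so the number of busy periods is geometric. \hfill$\square$

\subsection{On the critical line}

We prove Theorem \ref{T2}(a), apart from the lower bound on the tail, which follows from part (b).
Let $\epsilon=0$, and let $\cN$ be the number of customers in the first busy period.
If $\cN\ge m$, an alive path from $(1,1)$ reaches level $m$.
The two parts of Proposition \ref{P2} with $\ell=\lceil\sqrt m\,\rceil$ give, for large $m$,
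\[
 \PP(\cN\ge m)\le e^{-cm^{1/4}} .
\]
Also $\PP(\cN=1)>0$.
By the renewal theorem, $L_i$ converges in law, and
\[
 \PP(L_\infty\ge\ell)=\frac{\EE\,\#\{i\le\cN:L_i\ge\ell\}}{\EE\cN}
 \le\ell^3e^{-(\kappa+o(1))\sqrt\ell}+\EE[\cN;\cN>\ell^3].
\]
The last term is at most $e^{-c\ell^{3/4}}$, so it is negligible.

A path that is alive for a spacing $\sigma\ge4$ is also alive for the spacing 4.
By Lemma \ref{L1}, every $L_i$ is therefore at most its value at $\alpha=1/4$.
This gives the comparison for $\alpha\le1/4$. \hfill$\square$

\subsection{Serving $N$ customers}

We prove the upper bound in Theorem \ref{T1}.
Fix $0<K'<K$, and put $\epsilon=(K'/\log N)^2$ and $\ell=\lceil1/\epsilon\rceil$.
If $L_N\ge\ell$, one of the first $N$ customers starts an alive path that reaches site $\ell$.
By Proposition \ref{P2} and \eqref{Phi},
\[
 \PP(L_N\ge\ell)\le Ne^{-(K+o(1))\sqrt\ell}\le N^{-c}.
\]
Since $L_N\le N$, we get $\EE L_N\le\ell+N^{1-c}$.

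Condition on the configuration just after customer $N$ has joined, and let $L$ be its length.
The remaining moves of the customers present lie in at most $3L$ consecutive levels of the strip of width $L$.
By lack of memory, their weights may be resampled.
At most $L2^{3L}$ paths cross these levels, and each has at most $3L$ exponential weights of mean at most 2.
A union bound shows that the largest total weight has mean at most $CL$.
Thus
\[
 \EE T_N\le\sigma N+C\,\EE L_N=4N-(16K'^2+o(1))\frac N{\log^2N}.
\]
Letting $K'$ tend to $K$ slowly enough finishes the proof. \hfill$\square$

\section{Arbitrary arrivals}

The EQP is not monotone in its arrival times, since a customer who arrives later may be placed nearer the server and leave sooner.
Alive paths, however, are monotone in the arrival times measured from their starting customer.
This allows a comparison with the regular timetable.

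\subsection{Record customers}

By conditioning, we may take the timetable to be deterministic.
Fix $N$ and a spacing $\sigma$, and put
\[
 Z_i=A_i-\sigma(i-1).
\]
Call $i\le N$ a \emph{record} if $Z_k\le Z_i$ for all $i\le k\le N$.
For a record, $A_k\le A_i+\sigma(k-i)$ in this range.
So a path from $(i,1)$ that is alive for the timetable $A_i+\sigma(k-i)$ is also alive for the actual one, as far as customer $N$.

We use the following version of the cycle lemma.
For a positive integer $M$,
\begin{equation}\label{records}
 \text{if $Z_N<-\sigma M$, there are at least $M$ records with }Z_i\ge-\sigma M .
\end{equation}
Indeed, $Z_1\ge0$ and $Z_{i+1}\ge Z_i-\sigma$.
For $1\le k\le M$, let $i_k$ be the last index $i\le N$ with $Z_i\ge-\sigma k$.
It is a record, and $i_k<N$.
Since $Z_{i_k+1}\ge-\sigma(k+1)$, these indices are distinct.

Below, $\cA_i$ and $\cB_i$ denote the events of Proposition \ref{P3}, shifted so that the paths start at $(i,1)$.

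\subsection{Lower bound on the completion time}

Fix $K'>K$, and put $\epsilon=(K'/\log N)^2$, $\sigma=4-16\epsilon$ and $\ell=\lceil1/\epsilon\rceil$.
Apply Proposition \ref{P3} with $u=1$ and $\gamma<K'-K$.
For some $a,c>0$ and all large $N$, it gives
\[
 \PP(\cA_i)\ge N^{-1+2a},\qquad \PP(\cB_i)\ge1-N^{-c},\qquad n_*=O(\log^6N).
\]
Let $M=\lfloor N^{1-a}\rfloor$.
We claim that, for every timetable,
\begin{equation}\label{whp}
 \PP\big(T_N\ge\sigma(N-M-1)\big)\ge1-2N^{-c}.
\end{equation}
If $Z_N\ge-\sigma M$, this follows from $T_N\ge A_N$.

Otherwise, select from \eqref{records} at least $M/n_*$ records whose labels are at least $n_*$ apart.
Their events $\cA_i$ are independent.
The probability that none occurs is at most $\exp(-MN^{-1+2a}/n_*)\le N^{-c}$.
The event that $i$ is the first selected record for which $\cA_i$ occurs is independent of $\cB_i$.
So, with probability at least $1-2N^{-c}$, both $\cA_i$ and $\cB_i$ occur for some selected $i$.

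In that case an infinite path from $(i,1)$ is alive for the timetable $A_i+\sigma(k-i)$.
It steps up from a cell of customer $N$, where its clock exceeds
\[
 A_i+\sigma(N+1-i)=Z_i+\sigma N\ge\sigma(N-M).
\]
Up to that cell it is alive for the actual timetable.
Lemma \ref{L1} shows that $T_N$ is at least this clock, which proves \eqref{whp}.

It follows that $\EE T_N\ge4N-(16K'^2+o(1))N/\log^2N$, uniformly over timetables.
Letting $K'\downarrow K$ completes the proof of Theorem \ref{T1}. \hfill$\square$

\subsection{Lower bound on the length}

Let $\limsup A_i/i\le4$, and take $\sigma=4+\ell^{-2}$.
For fixed $\ell$ and all large $N$, we have $Z_N\le-N/(2\ell^2)$.
By \eqref{records}, there are at least $\lfloor N/(11\ell^2)\rfloor$ records.

Apply Proposition \ref{P3} with $u=0$.
The path provided by $\cA_i$ ends at the cell $(i+i_*,\ell)$, where $i_*=(n_*+\ell)/2-1$ does not depend on $i$.
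If $i\le N-i_*$ is a record, Lemma \ref{L1} gives $L_{i+i_*}\ge\ell$ on $\cA_i$.
Therefore
\[
 \liminf_{N\to\infty}\frac1N\sum_{i\le N}\PP(L_i\ge\ell)\ge\frac1{11\ell^2}\,e^{-(\kappa+\gamma)\sqrt\ell}.
\]
For a random timetable, the same bound follows from Fatou's lemma.
Since $\gamma>0$ is arbitrary, Theorem \ref{T2} is proved. \hfill$\square$

\section{Conclusion}

We have found how far a timetable can improve the totally asymmetric EQP when $\beta\ge p/2$.
Over $N$ customers, the critical rate $p/4$ can be exceeded by $p(K^2+o(1))/\log^2N$ and by no more.
On the critical line, the tail of the length can be reduced to $\exp[-(\kappa+o(1))\sqrt\ell\,]$ and no further.
Even spacing is optimal to leading order in both problems.
The constants do not depend on $\beta$ for $\beta>p/2$, and they take different values at $\beta=p/2$.

We have not treated $\beta<p/2$.
There the finite-size correction to the open TASEP current is exponentially small, and we do not expect a gain of this size.
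Nor have we treated the model of \cite{A} with backward hopping, for which Lemma \ref{L1} is not available.

\appendix

\section{Current generating function at finite size}

We verify the formula of \cite{LM} in the case that we need.
Let $1/2\le\beta\le1$ and $W\ge4$, and put
\[
 F(k)=\frac{k^2}{(k^2+(2\beta-1)^2)(1+k^2)^W}.
\]
The formula states that, for real $B<1/\max F$,
\begin{equation}\label{LM}
 \mu=\frac1{2\pi}\int_{\mathbb R}\frac{\log(1-BF(k))}{1+k^2}\,dk
 \quad\Longrightarrow\quad
 E_W(\mu)=\frac1{8\pi}\int_{\mathbb R}\log(1-BF(k))\,dk .
\end{equation}
By continuity in $\beta$ and analyticity in $B$, it suffices to consider $\beta>1/2$ and small $B<0$.
The kernels below are a height-function form of Lazarescu's commuting transfer matrix \cite{La,LP}.
Ensembles of two such paths describe the stationary state \cite{BCY,BZ}.

\subsection{Commuting kernels}

Let $b=1/\beta-1\in[0,1)$.
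Write $h>h'$ for strict inequality in every coordinate, and define
\[
 S(h,h')={\bf 1}_{h>h'},\qquad U(h,h')={\bf 1}_{h>h'}\;b^{h_1-h_1'-1}\,0^{h_W-h_W'-1},
\]
with $0^0=1$.
Let $\cM^-$ be the generator of the jumps $h\to h-e_j$ with rates $p_j$, and let $\tilde\cM$ be its transpose.
The operators $\tilde\cM$ and $\cM^+$ differ only on the diagonal.
We claim that
\begin{equation}\label{inter}
 \cM^+S=S\tilde\cM,\qquad \tilde\cM U=U\cM^+ .
\end{equation}

Suppose first that $h>h'$ fails at exactly one $j$, and that $h_j=h'_j$ there.
Then $h+e_j=h\vee(h'+{\bf 1})$ and $h'-e_j=h'\wedge(h-{\bf 1})$ lie in $\cH$.
At $(h,h')$, both sides of the first identity equal $p_j$.
Both sides of the second equal $p_jU(h+e_j,h')=p_jU(h,h'-e_j)$.
If $h>h'$ fails in any other way, all four entries vanish.

Now let $h>h'$.
Both sides of the first identity vanish.
Put $b_1=b$, $b_W=0$ and $b_j=1$ otherwise.
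The entry of $U\cM^+$ is $U(h,h')$ times
\[
 \sum_{j:\,h'-e_j\in\cH}p_jb_j-\sum_{j:\,h'+e_j\in\cH}p_j .
\]
The indices in the two sums alternate along $1,\dots,W$, and each end occurs in exactly one sum.
At the ends $p_jb_j=1-p_j$.
So the expression equals $1-p_1-p_W=-\beta$.
The same count for $h$ shows that the entry of $\tilde\cM U$ is also $-\beta U(h,h')$.
This proves \eqref{inter}.

For $\mu>0$, the kernel $Q=SU$ acts on $V_\mu$ as a strictly positive matrix that commutes with $\cM^+$.
The two matrices thus have the same right and left Perron vectors, $\varphi$ and $\varphi^*$.
By \eqref{inter}, the Perron vectors of $\tilde\cM$ are $U\varphi$ and $\varphi^*S$, again with eigenvalue $E_W(\mu)$.

Let $\cH_2=\{h\in\cH:h+e_2\in\cH\}$.
In the basis $e^{\mu h_2}$ of $V_\mu$, only the jumps of $h_2$ carry a factor $e^\mu$.
First-order perturbation theory therefore gives
\begin{equation}\label{HF}
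 E_W'(\mu)=\frac{\sum_{h\in\cH_2}\varphi^*(h)\varphi(h+e_2)}{\sum_h\varphi^*(h)\varphi(h)}
 =\frac{\sum_{h\in\cH_2}(\varphi^*S)(h)\,(U\varphi)(h+e_2)}{\sum_h(\varphi^*S)(h)\,(U\varphi)(h)},
\end{equation}
where the sums run over $h$ modulo translation by ${\bf 1}$.

\subsection{A deformation}

Enlarge $\cH$ by the states $h^\circ=h+\frac12e_2$ with $h\in\cH_2$, and define $S$ and $U$ by the same formulas.
Let $\Delta$ be the diagonal operator equal to 1 on old states and to $\lambda\ge0$ on new ones.
Let $q(\mu,\lambda)$ be the Perron root of $Q_\lambda=S\Delta U\Delta$ on the enlarged space $V_\mu$.
At $\lambda=0$ it is the Perron root of $Q$, and it is simple.

For an old state $h'$, we have $h'>h^\circ$ if and only if $h'>h$.
Likewise, $h^\circ>h'$ if and only if $h+e_2>h'$.
So at $\lambda=0$ the right Perron vector takes the value $\varphi(h+e_2)$ at $h^\circ$, and the left one vanishes there.
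In $\partial_\lambda\log q$, differentiation of the right factor $\Delta$ yields the first ratio in \eqref{HF}.
Differentiation of the left factor yields the second.
Hence
\begin{equation}\label{dq}
 \partial_\lambda\log q(\mu,0)=2E_W'(\mu).
\end{equation}

\subsection{Nonintersecting paths}

For $t>0$, put $\cZ_n=\sum_{m\ge0}t^m(Q_\lambda^m\chi)(h^{(n)})$, where $\chi(h)={\bf 1}_{h_1\ge1}$ and $h_j^{(n)}=n+j$.
Summing the translates of $\chi$ with weights $e^{-\mu n}$ gives a positive element of $V_\mu$.
It follows that, for $\mu>0$, the series $\sum_{n\ge0}e^{-\mu n}\cZ_n$ converges exactly when $tq(\mu,\lambda)<1$.

On the other hand, $h<h^{(n)}$ means just $h_1\le n$.
Thus $\cZ_n$ counts families $h^1>\dots>h^{2m}$ whose first coordinates lie in $[n]=\{1,\dots,n\}$.
A family has weight $t^m\prod_iU(h^{2i-1},h^{2i})$, times $\lambda$ for each new state in it.
These are nonintersecting paths in a planar graph with steps $(1,0)$ and $(1,1)$, and with steps $(2,1)$ of weight $\lambda$ from the first column to the third.
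The one-path kernel $P$ is a Toeplitz matrix with symbol $(1+z)^{W-3}((1+z)^2+\lambda z)$.

Let $C_b$ be the antisymmetric Toeplitz matrix with entries $b^{j-i-1}$ for $i<j$.
For $I=\{i_1<\dots<i_{2m}\}$, one has $\Pf(C_b)_I=\prod_kb^{i_{2k}-i_{2k-1}-1}$.
We use three standard identities \cite{St,IW}, where $X$ and $X'$ are antisymmetric:
\begin{enumerate}
\item[(i)] The nonintersecting families from $I$ to $J$ have total weight $\det P_{I,J}$.
\item[(ii)] $\sum_J\Pf X_J\det P_{I,J}=\Pf(PXP^{\rm T})_I$.
\item[(iii)] $(\sum_I\Pf X_I\Pf X'_I)^2=\det(1-XX')$ for finite matrices.
\end{enumerate}
They give
\[
 \cZ_n^2=\det\big(1-t\,(C_b)_{[n]}\,(PC_0P^{\rm T})_{[n]}\big).
\]
With $z=e^{i\phi}$ and $k=\tan(\phi/2)$, the symbol of $-C_bPC_0P^{\rm T}$ is
\[
 \frac{4\sin^2\phi}{|1-bz|^2}(2+2\cos\phi)^{W-3}(2+2\cos\phi+\lambda)^2
 =4^{W+1}\beta^2F(k)\left(1+\lambda\frac{1+k^2}4\right)^2 .
\]
Put $B=-4^{W+1}\beta^2t$.
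The entries of both Toeplitz matrices decay exponentially.
For small $t$ we may therefore expand $\log\det$ in traces and pass to the limit term by term.
This yields
\[
 \mu(B,\lambda):=\lim_{n\to\infty}\frac{\log \cZ_n}n
 =\frac1{2\pi}\int_{\mathbb R}\log\left[1-BF(k)\Big(1+\lambda\frac{1+k^2}4\Big)^2\right]\frac{dk}{1+k^2}>0 .
\]
Since $q$ is continuous and strictly decreasing in $\mu$, the convergence criterion above shows that $tq(\mu(B,\lambda),\lambda)=1$.
Differentiate this relation in $B$ and in $\lambda$, and use \eqref{dq}.
At $\lambda=0$ we find
\[
 B\,\partial_BE_W(\mu(B,0))=\frac12\partial_\lambda\mu(B,0)=\frac1{8\pi}\int_{\mathbb R}\frac{-BF(k)}{1-BF(k)}\,dk .
\]
Integration from $B=0$ proves \eqref{LM}.

\newcommand{\dummy}{}
\section{Proof of Proposition \ref{P1}}

First let $\beta\le1$.
Substitute $k=y/\sqrt W$ in \eqref{LM} and absorb a constant into $B$.
Then $F$ is replaced by $f_W(y^2)$, where
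\[
 f_W(w)=\frac{w}{(1+w/(W(2\beta-1)^2))(1+w/W)^W}\quad(\beta>\tfrac12),\qquad
 f_W(w)=\Big(1+\frac wW\Big)^{-W}\quad(\beta=\tfrac12).
\]
For $B<1/\max_{w\ge0}f_W(w)$, we obtain
\begin{equation}\label{sheet}
 x=-\frac{I_0}{2\pi},\qquad g_W(x)=\frac{I_2}{8\pi},\qquad
 I_a=\int_{\mathbb R}m_a(y)\log\big(1-Bf_W(y^2)\big)dy,
\end{equation}
with $m_a(y)=y^a/(1+y^2/W)$.
We must continue this identity through the branch point at the end of the range of $B$.

\emph{A parameter for the continuation.}
Restrict $\psi$ to a compact symmetric subinterval of its range, and let $W$ be large.
For $\beta=1/2$, put $\zeta_W=i\psi$.
For $\beta>1/2$, consider the equation
\[
 \arg f_W(re^{i\psi})/\sin\psi=0 .
\]
Its left side is analytic and even in $\psi$, and it converges with all derivatives to $\psi/\sin\psi-r$.
So it has an even analytic solution $r_W(\psi)\to\psi/\sin\psi$, and we put $\zeta_W=\sqrt{r_W}\,e^{i\psi/2}$.
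At $\psi=0$ the equation says that $r_W$ is the unique positive critical point of $f_W$.

In both cases $\zeta_W(-\psi)=\overline{\zeta_W(\psi)}$, and $f_W(\zeta_W^2)$ is real and even in $\psi$.
It equals $\max_{w\ge0}f_W(w)$ at $\psi=0$, and it is strictly larger for $\psi\ne0$.
The last fact follows from $C^2$ convergence, since $f(\zeta^2)$ has a nondegenerate minimum at $\psi=0$ and no other.
Hence \eqref{sheet} applies with $B=1/f_W(\zeta_W^2)$ for every $\psi\ne0$.

\emph{The singularity at $\psi=0$.}
There the function $1-Bf_W(y^2)$ has $d$ real double zeros, at $y=\pm\zeta_W(0)$.
Near $y=\zeta_W(0)$ it equals $|y-\zeta_W(\psi)|^2$ times a positive function that is analytic in $(y,\psi)$.
Let $\hat m_a(y)=\int_0^ym_a$.
Over a small real interval around $\zeta_W(0)$, consider
\[
 \int m_a(y)\log|y-\zeta'|^2dy-2\pi\operatorname{sgn}(\im\zeta')\im\hat m_a(\zeta').
\]
Both terms are continuous in $\zeta'$, harmonic off the real axis, and have normal derivatives that jump by $4\pi m_a$ across it.
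Their difference is therefore harmonic near $\zeta_W(0)$.
Using the symmetry $y\to-y$, we conclude that $I_a-2\pi d\operatorname{sgn}(\psi)\im\hat m_a(\zeta_W)$ is analytic at $\psi=0$.
Thus
\[
 I_a-4\pi d\,{\bf 1}_{\psi>0}\im\hat m_a(\zeta_W)
\]
is analytic on the whole interval of $\psi$.
Since $g_W$ is real-analytic, the first two relations of \eqref{sheet} hold for all these $\psi$ when $I_a$ is replaced by this expression.

\emph{The limit.}
Let $W\to\infty$, either with $\psi\ne0$ fixed or with $B\le0$ fixed.
By dominated convergence, the corresponding point of the graph of $g_W$ tends to the point \eqref{g}.
The limiting abscissa is continuous in the parameter.
It runs from 0 to $\infty$ with $\psi$, and from $-\infty$ to 0 with $B\le0$.
So for a dense set of $x$ there are $x_W\to x$ such that $g_W(x_W)$ converges.
The functions $g_W$ are convex and vanish at 0.
They are therefore locally uniformly bounded and Lipschitz, and they converge locally uniformly to the function described by \eqref{g}.

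Finally let $\beta>1$.
Raising the exit rate, or deleting site 1 altogether, can only increase the heights in the basic coupling.
Hence $E_W(\mu)$ lies between the values of $E_W(\mu)$ and $E_{W-1}(\mu)$ for $\beta=1$.
Both give the same limit $g$. \hfill$\square$

\end{document}
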